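# CRITICAL EXPONENTS FOR BAXTER'S INEQUALITY AND FOR THE CONVERGENCE OF FINITE PREDICTOR COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

We consider a purely nondeterministic stationary time series whose AR coefficients have absolute tail sums $O(n^{-r})$ and whose spectral density is in weak $L^{1/(2d)}$, where $r>0$ and $0<d\le 1/2$. We prove that Baxter's inequality holds if $r\ge d$. If $r<d$, it holds with an extra factor $n^{(d-r)/(2d)}$ times a power of $\log n$, and this exponent of $n$ is best possible. In particular, with no further condition on the spectral density, the finite predictor coefficients converge in $l^1$ if $r>1/4$, while for each $r<1/4$ their sum can be unbounded. The exponent $1/4$ is also critical for the uniform convergence of the prediction error polynomials when the reciprocal of the outer function is Hölder continuous.

**1. Introduction.** Let $\{X_k:k\in\mathbf Z\}$ be a real, centered, weakly stationary process. We suppose throughout that it is purely nondeterministic (PND). Its spectral density then factors as $2\pi\Delta(\lambda)=|h(e^{i\lambda})|^2$, where $h(z)=\sum_{k\ge0}c_kz^k$ is outer. We rescale the process so that $c_0=1$, and put
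$$A(z):=\frac1{h(z)}=1-\sum_{k=1}^\infty\phi_kz^k .$$
The $c_k$ are the MA coefficients and the $\phi_k$ are the AR coefficients. When the latter are absolutely summable, $\sum_k\phi_kX_{-k}$ is the best linear predictor of $X_0$ from the whole past. The best linear predictor from $X_{-n},\dots,X_{-1}$ is written $\sum_{j=1}^n\phi_{n,j}X_{-j}$. We put
$$\Phi_n(z):=1-\sum_{j=1}^n\phi_{n,j}z^j,\qquad e_n:=\sum_{j=1}^n|\phi_{n,j}-\phi_j|,\qquad t_n:=\sum_{k>n}|\phi_k| .$$

*Baxter's inequality* is the assertion that
$$e_n\le Ct_n,\qquad n\in\mathbf N. \tag{1.1}$$
Baxter [2] proved it for short memory processes with positive spectral density, and it is a standard tool in autoregressive approximation (see [3, 6]). Inoue and Kasahara [9] derived an explicit series for $\phi_{n,j}$ by projecting alternately onto the past and the future. They used it to prove (1.1) for long memory processes satisfying
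$$c_k\sim k^{d-1}\ell(k),\qquad \phi_k\sim\frac{d\sin(\pi d)}{\pi}\cdot\frac{k^{-1-d}}{\ell(k)}, \tag{1.2}$$
with $0<d<1/2$ and $\ell$ slowly varying. Later work treats multivariate fractional ARIMA processes [10, 11] and multistep predictors [14].

In (1.2) the number $d$ plays two roles. Through $c_k$ it measures the strength of the pole of $\Delta$, and through $\phi_k$ it measures how fast the predictor forgets the remote past. The series in Theorem 2.5 of [9] needs no such link, since it is valid as soon as $\sum|\phi_k|<\infty$. What becomes of (1.1) when the two exponents differ? In particular, how fast must the AR coefficients decay to force $e_n\to0$ when nothing is known about the MA coefficients? We have not found these questions in the literature.

We separate the two roles by the following conditions, in which $r>0$ and $0<d\le1/2$.

(R) $t_n=O(n^{-r})$ as $n\to\infty$.

(D) The set $\{\lambda:\Delta(\lambda)\ge y\}$ has measure $O(y^{-1/(2d)})$ as $y\to\infty$.

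Condition (D) holds if $\Delta(\lambda)=O(|\lambda|^{-2d})$, but it says nothing about the number or the position of the poles. For $d=1/2$ it holds for every PND process, by Chebyshev's inequality.

We show that (R) and (D) imply (1.1) when $r\ge d$ (Corollary 4.3). This follows from Theorem 4.2, which also allows both relations in (1.2) to be replaced by upper bounds on absolute values. When $r<d$, we show that (R) and (D) imply
$$e_n\le Cn^{\kappa}(\log n)^{1/2-\kappa}\,t_n,\qquad \kappa:=\frac{d-r}{2d}, \tag{1.3}$$
for $n\ge2$ (Theorem 3.2), and that $\kappa$ cannot be lowered (Theorem 5.4). Thus (1.1) can fail whenever $r<d$.

It follows that, under (R) and (D), the critical value of $r$ for the convergence $e_n\to0$ is
$$r_*=\frac{d}{1+2d}.$$
Taking $d=1/2$, we find that *$e_n\to0$ for every PND process satisfying* (R) *with some $r>1/4$.* For each $r<1/4$, on the other hand, there is a long memory process with $\sum k^r|\phi_k|<\infty$ for which $\sum_j\phi_{n,j}\to-\infty$ along a subsequence. We do not decide the borderline case $r=r_*$.

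These results also bear on Steklov's problem, since $z^n\Phi_n(1/z)$ is the monic orthogonal polynomial of the weight $\Delta$. If $\log\Delta$ satisfies a Dini condition, then $\Phi_n\to A$ uniformly on the unit circle; see the survey in Section 1 of [4]. If $A$ is merely bounded, then $\Phi_n$ can be unbounded [13] and can grow almost like $\sqrt n$ (see [1, 7]). Consider the following condition, which allows $\Delta$ to be unbounded and which follows from (R) when $r<1$.

(H) $A$ is continuous on the closed unit disk and Hölder continuous of order $r$ on the circle.

We prove that (H) and (D) imply uniform convergence when $r>r_*$, and that $\Phi_n(1)$ can be unbounded when $r<r_*$. Under (H) alone the critical exponent is again $1/4$. The elementary Cauchy–Schwarz bound (2.3) below requires $r>1/2$, and in that range $\Delta$ cannot have a pole.

The exponent $\kappa$ has a simple meaning. Polynomials of degree $n$ approximate $A$ with accuracy $n^{-r}$. The set on which $|A|$ lies below this level has the measure of $O(n^{1-r/d})$ arcs of length $1/n$, and $n^\kappa$ is the square root of $n^{1-r/d}$.

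Section 2 localizes the prediction problem according to the size of $|A|$. Section 3 contains the upper bounds for $r<d$, and Section 4 the proof of (1.1). In Section 5 we construct the examples.

**2. Localization of the finite predictor.** We work on the unit circle, with $z=e^{i\lambda}$. Integrals, the norms $\|\cdot\|_p$ and the measure "mes" refer to $d\lambda/2\pi$. Thus (D) reads
$$\operatorname{mes}\{|A|\le s\}\le Cs^{1/d},\qquad s>0 .$$
We write $\hat f(\nu)$ for the Fourier coefficients of $f$, and $\|f\|_W:=\sum_\nu|\hat f(\nu)|$ for the norm of the Wiener algebra $W$. For $S\subset\mathbf Z$, the operator $\Pi_S$ retains the coefficients with $\nu\in S$. Positive constants $C$ and $c$ may depend on the process and on fixed exponents, but never on $n$.

We use the following classical facts (see [15]).

- For $1<q<\infty$, the operators $\Pi_S$ with $S$ a half-line are uniformly bounded on $L^q$ (M. Riesz). If $S$ is an interval of length at most $n$, then $\Pi_S$ has norm $O(\log n)$ on $L^\infty$.
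- Conjugation is bounded for the Hölder seminorm of order $r\in(0,1)$ (Privalov). The Fejér mean of degree $l$ approximates a function uniformly within $Cl^{-r}$ times this seminorm (Bernstein).
- A $C^2$ function $g$ is uniformly within $Cl^{-2}\|g''\|_\infty$ of a trigonometric polynomial of degree $l$ (Jackson).

2.1. *The projection onto a finite past.* Put $w:=|h|^2=|A|^{-2}$ and $I:=\{1,\dots,n\}$. Let $\mathcal P_n$ be the span of $z,\dots,z^n$, and let $P_n$ be the orthogonal projection of $L^2(w)$ onto $\mathcal P_n$. The error $E=f-P_nf$ is characterized by $E-f\in\mathcal P_n$ and $\Pi_I(wE)=0$.

The isometry $X_{-j}\mapsto z^j$ shows that $\Phi_n=1-P_n1$. Since $wA=\bar h$, we have $P_nA=0$, and so
$$\Phi_n=V+P_n(A-V),\qquad V\in1+\mathcal P_n. \tag{2.1}$$
Let $A_l:=1-\sum_{k\le l}\phi_kz^k$. If $t_0<\infty$, the choice $V=A_n$ gives
$$e_n\le\Lambda_nt_n,\qquad \Lambda_n:=\sup_{\nu\in\mathbf Z}\|P_nz^\nu\|_W. \tag{2.2}$$
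If $A$ is bounded, $\|f\|_\infty\le1$ and $E=f-P_nf$, then
$$\|hE\|_2\le C,\qquad \|wE\|_1\le C,\qquad \|P_nf\|_W\le\sqrt n\,\|P_nf\|_2\le C\sqrt n. \tag{2.3}$$

REMARK 1. Let the infinite-past predictor of a random variable $Y$ be $\sum_k\psi_kX_{-k}$ with $\sum|\psi_k|<\infty$. By the same argument, its finite predictor coefficients satisfy $\sum_{j\le n}|\psi_{n,j}-\psi_j|\le\Lambda_n\sum_{k>n}|\psi_k|$. Our bounds on $\Lambda_n$ therefore apply to multistep predictors, uniformly in the horizon.

2.2. *The error near the poles.* To estimate $E$ where $\Delta$ is large, we truncate $\Delta$ at a level for which the alternating projection series of [9] converges in $L^q$. Contraction arguments of this kind go back to Bernstein; an $L^q$ version due to Nazarov is given in Section 2 of [7].

PROPOSITION 2.1. *Assume* (H) *and* (D), *with $0<r<1$ and $0<d\le1/2$. Then, for $n\in\mathbf N$, $s\ge n^{-r}$ and $\|f\|_\infty\le1$,*
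$$\big\|(f-P_nf)\,1_{\{|A|\le s\}}\big\|_2\le Cs^{1/(2d)},$$
*where $C$ does not depend on $n$, $s$ or $f$.*

PROOF. Put $E:=f-P_nf$ and $S:=\{|A|\le s\}$. We have $\|E1_S\|_2\le s\|hE1_S\|_2$, so the case $d=1/2$ follows from (2.3). Let $d<1/2$. Since $S$ increases with $s$, we may assume that $s\ge K_0n^{-r}$ for a large constant $K_0$.

Choose $p<1/d<q<\infty$ with $1/p+1/q=1/2$. Let $g$ be the outer function with $|g|=1/\max(|A|,s)$ and $g(0)>0$. Both $g$ and $1/g$ are bounded. Splitting dyadically according to the size of $|A|$, we obtain from (D) that
$$\|g\|_q\le Cs^{1/(dq)-1},\qquad \|h1_S\|_p\le Cs^{1/(dp)-1}. \tag{2.4}$$
The Hölder seminorm of $\log|g|$ is at most $C/s$. By Privalov's theorem, the same is true of $\theta:=\bar g/g$. Hence there is a trigonometric polynomial $\theta_n$ of degree at most $n$ with $\|\theta-\theta_n\|_\infty\le C/K_0$.

Write $\Pi_+:=\Pi_{(n,\infty)}$ and $\Pi_-:=\Pi_{(-\infty,0]}$, and consider the system
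$$u+\Pi_+(\theta v)=\Pi_+(\bar gf),\qquad v+\Pi_-(\bar\theta u)=\Pi_-(gf) \tag{2.5}$$
for $u\in\Pi_+L^q$ and $v\in\Pi_-L^q$. We have $\Pi_+(\theta_nv)=0$ and $\Pi_-(\bar\theta_nu)=0$, so $\theta$ may be replaced by $\theta-\theta_n$. If $K_0$ is large, iteration therefore gives a solution with $\|u\|_q+\|v\|_q\le C\|g\|_q$.

Put $E_*:=u/\bar g+v/g$. Then (2.5) says that $\Pi_+(\bar g(E_*-f))=0$ and $\Pi_-(g(E_*-f))=0$. Since $1/g\in H^\infty$, it follows that $E_*-f\in\mathcal P_n$. Moreover, $|g|^2E_*=gu+\bar gv$ has no Fourier coefficients in $I$. On $S$ we have $|g|=1/s$, so Hölder's inequality and (2.4) yield
$$\|hE_*1_S\|_2\le s\,\|gE_*\|_q\,\|h1_S\|_p\le Cs^{1/(2d)-1}.$$
The difference $Q:=E-E_*$ lies in $\mathcal P_n$. Since $0\le w-|g|^2\le w1_S$, we have
$$\|hQ\|_2^2=-\int E_*\bar Q\,(w-|g|^2)\le\|hE_*1_S\|_2\,\|hQ\|_2 .$$
Thus $\|hE1_S\|_2\le2\|hE_*1_S\|_2$, which proves the proposition. □

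2.3. *A partition of unity.* We call $\omega:[1,\infty)\to(0,\infty)$ *admissible* if, for some $0<a\le a'<1/2$, the function $x^a\omega(x)$ is nonincreasing and $x^{a'}\omega(x)$ is nondecreasing. In that case
$$\sum_{i\le l}\omega(i)\le Cl\omega(l),\qquad \sum_{i\le l}\omega(i)^2\le Cl\omega(l)^2. \tag{2.6}$$
If $t_n=O(\omega(n))$ and $0\le\gamma<a$, then dyadic summation gives
$$\sum_{k\le l}k|\phi_k|\le Cl\omega(l),\qquad \sum_{k>l}(k/l)^\gamma|\phi_k|\le C\omega(l), \tag{2.7}$$
and consequently
$$|A(e^{i\lambda})-A(e^{i\lambda'})|\le C\omega(l),\qquad |\lambda-\lambda'|\le1/l. \tag{2.8}$$

Suppose that (2.8) holds. Put $s_j:=K\omega(2^j)$ for $j\ge0$, so that $s_j/2\le s_{j+1}\le s_j$. We take $K\ge1$ so large that $s_0\ge\|A\|_\infty$ and that the left-hand side of (2.8) is at most $s_j/8$ when $l=2^j$.

Given an integer $N\ge2$, let $\eta_j$ be the indicator of $\{|A|\le s_j\}$ convolved with $N$ copies of the uniform distribution on $[-2^{-j}/N,2^{-j}/N]$. This smoothing device is classical (see Sections 1.3 and 1.4 of [8]). We have $0\le\eta_j\le1$ and $\eta_0=1$. Further, $\eta_j=1$ where $|A|\le s_j/2$, and $\eta_j=0$ where $|A|>2s_j$. Its coefficients satisfy
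$$|\hat\eta_j(\nu)|\le\operatorname{mes}\{|A|\le s_j\}\cdot\min\{1,(N2^j/|\nu|)^N\}. \tag{2.9}$$
The function $\chi_j:=\eta_j-\eta_{j+1}$ satisfies $|\chi_j|\le1$ and vanishes outside
$$Z_j:=\{s_j/4\le|A|\le2s_j\}.$$

We also need norms of Wiener amalgam type. For $b\in\mathbf N$, we call the intervals $[ib,(i+1)b)$ of $\mathbf Z$ *blocks*, and put
$$\|f\|_{b,\gamma}:=\sum_{i\in\mathbf Z}(1+|i|)^\gamma\,\|\Pi_{[ib,(i+1)b)}f\|_2 .$$
Clearly
$$\|f\|_2\le\|f\|_{b,0}\le\|f\|_W\le\sqrt b\,\|f\|_{b,0}. \tag{2.10}$$
The next lemma localizes the comparison between a function and its partial sum that underlies Newman's proof [12] of Wiener's theorem.

LEMMA 2.2. *Let $\omega$ be admissible, $t_n=O(\omega(n))$ and $0\le\gamma<a$. If $K$ is large enough, then for each $j\ge0$ there are continuous functions $\Psi_j$ and $\rho_j$, with $|\rho_j|\le1/5$, such that*
$$\Psi_j=1/A_{2^j}\quad\text{and}\quad 1+\rho_j=A/A_{2^j}\qquad\text{on }Z_j .$$
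*For every $b\ge2^j$, multiplication by $\Psi_j$ has norm at most $C/s_j$ with respect to $\|\cdot\|_{b,\gamma}$, and multiplication by $\rho_j$ or $\bar\rho_j$ has norm at most $1/5$.*

PROOF. Put $l:=2^j$. Multiplication by $z^\nu$ sends a block into two adjacent blocks, so its norm is at most $2(2+|\nu|/b)^\gamma$. By (2.7), multiplication by $A-A_l$ or by its conjugate has norm at most $C\omega(l)=Cs_j/K$, with $C$ independent of $K$.

Next let $g$ be a $C^2$ function. The part of multiplication by $g$ that maps block $i$ to block $i'$ has $L^2$ norm at most $\|g\|_\infty$. If $|i-i'|\ge2$, this part does not change when we subtract from $g$ a trigonometric polynomial of degree $(|i-i'|-1)b$. By Jackson's theorem, its norm is then at most $C\|g''\|_\infty(b|i-i'|)^{-2}$. Since $\gamma<1/2$, multiplication by $g$ has norm at most an absolute constant times $\|g\|_\infty+b^{-2}\|g''\|_\infty$.

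Fix a smooth, compactly supported function $\Psi$ on $\mathbf C$ with $\Psi(\zeta)=1/\zeta$ for $1/8\le|\zeta|\le3$. Put
$$\Psi_j:=s_j^{-1}\Psi(A_l/s_j),\qquad \rho_j:=(A-A_l)\Psi_j .$$
For large $K$, (2.7) gives $|A-A_l|\le s_j/8$, so the two identities hold on $Z_j$. It also gives $|A_l'|\le ls_j$ and $|A_l''|\le l^2s_j$, the derivatives being taken in $\lambda$. By the chain rule, the supremum norms and multiplier norms of $\Psi_j$ and $\bar\Psi_j$ are at most an absolute constant times $1/s_j$. Those of $\rho_j$ and $\bar\rho_j$ are therefore $O(1/K)$. □

Note that the choice of $K$ does not depend on $N$.

**3. The rate of convergence for $r<d$.** In Lemma 3.1 and Theorems 3.2 and 3.3 we have $0<r<d\le1/2$, and $\kappa$ is as in (1.3). It suffices to consider large $n$. We use the partition of unity with
$$\omega(x)=x^{-r},\qquad N=\lceil3\log n\rceil .$$
Let $J$ be the largest integer with $N2^J\le n$. Put $\xi_j:=\chi_j$ for $j<J$ and $\xi_J:=\eta_J$, so that $\xi_0+\dots+\xi_J=1$.

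LEMMA 3.1. *Assume* (H) *and* (D). *Let $\|f\|_\infty\le1$, $Q=P_nf$ and $E=f-Q$. The following hold uniformly in $f$ and in $0\le j\le J$.*

(i) *$\|\xi_jE\|_2+\|\xi_jQ\|_2\le C2^{j(\kappa-1/2)}$.*

(ii) *Let $F$ be a trigonometric polynomial with $\|F\|_W=O(\sqrt n)$. The coefficients of $\xi_jF$ at distance more than $6N2^j$ from the support of $\hat F$ have absolute sum $O(1/n)$.*

(iii) *Let $V$ be a polynomial in $z$ of degree at most $l$ with $\|V\|_\infty=O(1)$. The coefficients of $\xi_j|V|^2wE$ at distance more than $l+6N2^j$ from $\mathbf Z\setminus I$ have absolute sum $O(1/n)$.*

PROOF. The function $\xi_j$ vanishes where $|A|>2s_j$, and $2s_j\ge n^{-r}$. Also $s_j^{1/(2d)}=C2^{j(\kappa-1/2)}$. Hence Proposition 2.1 bounds $\|\xi_jE\|_2$ and (D) bounds $\|\xi_jf\|_2$, which proves (i).

By (2.9), $\sum_{|\nu|>3N2^j}|\hat\eta_j(\nu)|\le12\cdot2^j3^{-N}\le12n^{-2}$ for $j\le J$. Therefore
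$$\sum_{|\nu|>6N2^j}|\hat\xi_j(\nu)|\le24n^{-2}, \tag{3.1}$$
and (ii) follows.

The coefficients of $|V|^2wE$ are bounded, by (2.3). They vanish at distance more than $l$ from $\mathbf Z\setminus I$, because $\Pi_I(wE)=0$. By (3.1), each of the at most $n$ coefficients in (iii) is $O(n^{-2})$. □

THEOREM 3.2. *Assume* (R) *and* (D) *with $0<r<d\le1/2$. Then*
$$\Lambda_n\le Cn^\kappa(\log n)^{1/2-\kappa},\qquad n\ge2 .$$
*In particular,* (1.3) *holds.*

PROOF. Let $m\in\mathbf Z$ and $E:=z^m-P_nz^m$. Put $E_j:=\xi_jE$. We shall show that
$$\|E_j\|_W\le C\sqrt N\,2^{j\kappa},\qquad 0\le j\le J. \tag{3.2}$$
Summing over $j$ then gives $\|E\|_W\le C\sqrt N(n/N)^\kappa$, which is the assertion.

The coefficients of $E$ are supported in $I\cup\{m\}$, and $\|E\|_W=O(\sqrt n)$. By Lemma 3.1(ii), the coefficients of $E_J$ outside a set of $O(n)$ indices have absolute sum $O(1/n)$. Since $n<2N2^J$, Lemma 3.1(i) and the Cauchy–Schwarz inequality give (3.2) for $j=J$.

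Let $j<J$, $l:=2^j$ and $b:=7Nl$. Using Lemma 2.2 with $\gamma=0$, put
$$G:=\chi_j|A_l|^2wE,\qquad T:=|1+\rho_j|^2-1 .$$
Then $E_j=G+TG$. Both $\|T\|_\infty$ and the multiplier norm of $T$ for $\|\cdot\|_{b,0}$ are less than $1/2$. Hence $|G|\le2|E_j|$. Since $E_j\in W$, the series $G=\sum_{i\ge0}(-T)^iE_j$ also shows that $\|G\|_{b,0}<\infty$.

We divide the blocks of length $b$ into three classes and estimate their contributions to $\|G\|_{b,0}$.

- The blocks within distance $b$ of one of the points $0$, $n+1$, $m$ are bounded in number. They contribute at most $C\|G\|_2$.
- The remaining blocks inside $I$ contribute $O(1/n)$, by Lemma 3.1(iii).
- On the remaining blocks outside $I$ we use $G=E_j-TG$. By Lemma 3.1(ii), they contribute at most $O(1/n)+\frac12\|G\|_{b,0}$.

Thus $\|G\|_{b,0}\le C\|E_j\|_2+C/n\le C2^{j(\kappa-1/2)}$. By (2.10), $\|E_j\|_W\le\frac32\sqrt b\,\|G\|_{b,0}$, and (3.2) follows. □

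For the supremum norm, the weaker condition (H) is enough.

THEOREM 3.3. *Assume* (H) *and* (D) *with $0<r<d\le1/2$. Then, for every $\varepsilon>0$, the norm of $P_n$ on $L^\infty$ is $O(n^{\kappa+\varepsilon})$, and*
$$\|\Phi_n-A\|_\infty=O(n^{\kappa-r+\varepsilon}).$$

PROOF. Let $V_l$ be the Fejér mean of $A$ of degree $l$. Then $V_l\in1+\mathcal P_l$ and $\|A-V_l\|_\infty\le Cl^{-r}$. By (2.1) with $V=V_n$, it suffices to prove the first assertion.

Let $f$, $Q$ and $E$ be as in Lemma 3.1. As in the preceding proof, $\|\xi_JQ\|_\infty\le\|\xi_JQ\|_W\le C\sqrt N2^{J\kappa}$.

Let $j<J$. Put $R:=\lceil n^\varepsilon\rceil$, which exceeds $6N$ for large $n$, and put $l:=R2^j$ and $G:=\chi_j|V_l|^2wE$. On $Z_j$ we have $|V_l/A-1|\le CR^{-r}$. Since $\chi_jQ+G=\chi_jf+(G-\chi_jE)$, it follows that
$$\|\chi_jQ+G\|_\infty\le C+CR^{-r}\|\chi_jQ\|_\infty .$$
Let $I'$ be the interval, possibly empty, of integers at distance more than $2l$ from $\mathbf Z\setminus I$. Lemma 3.1(iii) gives $\|\Pi_{I'}G\|_\infty=O(1/n)$, so
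$$\|\Pi_{I'}(\chi_jQ)\|_\infty\le C(1+R^{-r}\|\chi_jQ\|_\infty)\log n .$$
At most $6l$ integers outside $I'$ lie within distance $l$ of $I$. Hence Lemma 3.1(i) and (ii) give
$$\|\Pi_{\mathbf Z\setminus I'}(\chi_jQ)\|_\infty\le\sqrt{6l}\,\|\chi_jQ\|_2+C/n\le C\sqrt R\,2^{j\kappa}.$$
Since $R^{-r}\log n\to0$, we obtain $\|\chi_jQ\|_\infty\le C\sqrt R\,2^{j\kappa}$ for large $n$. Summation over $j$ completes the proof. □

COROLLARY 3.4. *Assume* (D) *with $0<d\le1/2$, and let $r>d/(1+2d)$. Then* (R) *implies $e_n\to0$, and* (H) *implies $\|\Phi_n-A\|_\infty\to0$. If $r>1/4$, both implications hold for every PND process.*

PROOF. By decreasing $r$, we may assume that $r<d$. The inequality $r>d/(1+2d)$ is equivalent to $\kappa<r$, so Theorems 3.2 and 3.3 apply. The last assertion is the case $d=1/2$. □

REMARK 2. Theorem 3.2 with $d=1/2$ and $r=1/4$ shows slightly more: $e_n\to0$ whenever $t_n=o((n\log n)^{-1/4})$.

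**4. Baxter's inequality for $r\ge d$.** In order to include slowly varying factors, we work under the following condition.

(B) For some admissible $\omega$ and some $\delta>0$,
$$t_n=O(\omega(n)),\qquad \operatorname{mes}\{|A|\le\delta\omega(n)\}=O(1/n).$$

We use the partition of unity with this $\omega$ and with $N=2$, and Lemma 2.2 with $\gamma=a/2$. There is a fixed $j_0$ such that $s_j\le\delta\omega(2^{j-j_0})$ for $j\ge j_0$. Hence (B) and (2.9) give
$$|\hat\eta_j(\nu)|\le C2^{-j}(1+2^{-j}|\nu|)^{-2}. \tag{4.1}$$

LEMMA 4.1. *Assume* (B). *Then, for $J\ge0$ and $l=2^J$,*
$$\|(1-\eta_J)h\|_W\le\frac C{\omega(l)},\qquad \|\eta_Jh\|_2\le\frac C{\sqrt l\,\omega(l)}. \tag{4.2}$$
*Moreover,*
$$\sup_{m\ge1}\sum_{i=1}^m|c_{m-i}|\,\omega(i)<\infty. \tag{4.3}$$

PROOF. Put $h_j:=\chi_jh$ and $b:=2^j$. By (4.1), $\|\chi_j\|_{b,\gamma}\le Cb^{-1/2}$. Since $h_j=\Psi_j(1+\rho_j)^{-1}\chi_j$, Lemma 2.2 gives
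$$\|h_j\|_{b,\gamma}\le\frac C{\sqrt b\,\omega(b)}. \tag{4.4}$$
We have $(1-\eta_J)h=\sum_{j<J}h_j$ and $\eta_Jh=\sum_{j\ge J}h_j$ almost everywhere. Thus (4.2) follows from (4.4) and (2.10). The two series are dominated by geometric ones because $a>0$ and $a'<1/2$, respectively.

For (4.3), put $v(\nu):=\omega(m-\nu)$ for $0\le\nu<m$, and $v(\nu):=0$ otherwise. We estimate $Y_j:=\sum_\nu|\hat h_j(\nu)|v(\nu)$. If $b\ge m/4$, then (2.6) and (4.4) give
$$Y_j\le C\sqrt m\,\omega(m)\|h_j\|_2\le C(m/b)^{1/2-a'}.$$
Suppose that $b<m/4$. The $l^2$ norm of $v$ on the $i$th block is at most $C\sqrt b\,\omega(b)$ for every $i$, and at most $C\sqrt b\,\omega(m)$ if $i\le m/(4b)$. Applying the Cauchy–Schwarz inequality on each block and using (4.4), we obtain
$$Y_j\le C\{\omega(m)/\omega(b)+(b/m)^\gamma\}\le C(b/m)^\gamma .$$
Hence $\sum_jY_j\le C$, which implies (4.3). □

THEOREM 4.2. *Assume* (B). *Then $\sup_n\Lambda_n<\infty$. In particular, Baxter's inequality* (1.1) *holds.*

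PROOF. Let $x\in\mathcal P_n$ have real coefficients of modulus at most one. Let $Q\in\mathcal P_n$ be the solution of $\Pi_I(wQ)=x$, and put $y:=wQ-x\in L^1$. Then $\hat y=0$ on $I$, while for $\nu\notin I$,
$$\hat y(\nu)=\int wQ\,\overline{P_nz^\nu}=\int x\,\overline{P_nz^\nu}.$$
It therefore suffices to bound the finite number $M:=\sup_\nu|\hat y(\nu)|$ independently of $n$ and $x$. Since $w$ is even, the reflection $\nu\mapsto n+1-\nu$ preserves this problem. Thus each estimate below for $\nu>n$ has a counterpart for $\nu\le0$.

Let $y^+$ and $y^-$ be the restrictions of $\hat y$ to $\nu>n$ and to $\nu\le0$, extended by zero. Put $\alpha:=\hat A$ and $g:=\alpha*y^+$. Then $g(\nu)=0$ for $\nu\le n$. The function $A(x+y)=\bar hQ$ has no coefficients beyond $n$, so $g=-\alpha*\hat x-\alpha*y^-$ there. For $i\ge1$, we therefore have
$$|(\alpha*\hat x)(n+i)|\le t_{i-1}-t_{n+i-1},\qquad |g(n+i)|\le t_{i-1}+Mt_n. \tag{4.5}$$

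We first estimate $Ay=\bar hQ-Ax$ in $L^2$. Since $\int y\bar Q=0$,
$$\|Ay\|_2^2=-\int y\,|A|^2\bar x=-\sum_\nu\hat y(\nu)\,\widehat{|A|^2x}(\nu).$$
The terms of the last sum with $\nu>n$ add up to $\sum_\nu g(\nu)(\alpha*\hat x)(\nu)$. By (4.5) and the inequality $t_i(t_i-t_{n+i})\le t_i^2-t_{n+i}^2$, this has modulus at most
$$\sum_{i\ge0}(t_i+Mt_n)(t_i-t_{n+i})\le\sum_{i=0}^{n-1}t_i^2+Mt_n\sum_{i=0}^{n-1}t_i .$$
The terms with $\nu\le0$ are treated by reflection. Thus (2.6) gives
$$\|Ay\|_2^2\le C(1+M)\,n\,\omega(n)^2. \tag{4.6}$$

Now let $l=2^J\le n$ and $F:=(1-\eta_J)h$. Then $F\in W$ and $FA=1-\eta_J$, so for $\nu>n$,
$$\hat y(\nu)=\widehat{\eta_Jy}(\nu)-(\hat\eta_J*y^-)(\nu)+(\hat F*g)(\nu).$$
By (4.2) and (4.6), the first term has modulus at most $\|\eta_Jh\|_2\|Ay\|_2\le C\sqrt{(1+M)n/l}$. By (4.1), the second has modulus at most $M\sum_{i>n}|\hat\eta_J(i)|\le CMl/n$. Put $m:=\nu-n$. By (4.5), the third has modulus at most
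$$Mt_n\|F\|_W+C\sum_{i\ge1}|\hat F(m-i)|\,\omega(i).$$

Here $t_n\|F\|_W\le C(l/n)^a$. In the sum, the terms with $i>l$ contribute at most $\omega(l)\|F\|_W\le C$. For $i\le l$, we write $F=h-\eta_Jh$. The contribution of $h$ is bounded by (4.3), and that of $\eta_Jh$ is at most $C\sqrt l\,\omega(l)\|\eta_Jh\|_2\le C$. Altogether,
$$M\le C+C\sqrt{(1+M)n/l}+CM(l/n)^a .$$

Fix $\varepsilon\in(0,1)$ with $C\varepsilon^a\le1/2$. For $n\ge1/\varepsilon$, we may choose $l$ with $\varepsilon n/2<l\le\varepsilon n$. Then $M\le C'+C'\sqrt{1+M}$, so $M$ is bounded. The finitely many remaining $n$ are covered by (2.3). □

COROLLARY 4.3. *Assume* (R) *and* (D) *with $0<d\le1/2$ and $r\ge d$. Then* (1.1) *holds.*

PROOF. If $d<1/2$, then (B) holds with $\omega(x)=x^{-d}$. If $d=1/2$, then $A$ is Hölder continuous of order $1/2$, and a zero of $A$ on the circle would make $w$ nonintegrable. So $|A|$ is bounded below, and (B) holds with $\omega(x)=x^{-1/4}$. □

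EXAMPLE 4.4. Let $0<d<1/2$, let $\ell$ be slowly varying, and suppose that
$$|c_k|=O(k^{d-1}\ell(k)),\qquad |\phi_k|=O(k^{-1-d}/\ell(k)).$$
By the representation theorem for slowly varying functions ([5], Theorem 1.3.1), $x^{-d}/\ell(x)$ is comparable at infinity to an admissible $\omega$. We then have $t_n=O(\omega(n))$ and
$$\sum_{k\le n}|c_k|\le\frac{C_1}{\omega(n)},\qquad \sum_{k>n}c_k^2\le\frac C{n\,\omega(n)^2}.$$
Chebyshev's inequality, applied to $\sum_{k>n}c_kz^k$, gives $\operatorname{mes}\{|h|\ge2C_1/\omega(n)\}=O(1/n)$. Thus (B) holds, and Theorem 4.2 contains Theorem 4.1 of [9].

**5. Sharpness of the exponents.** We use the series of [9] in a situation where all its terms have the same sign at $z=1$. The construction is also indebted to the examples for Steklov's problem in [1, 7], which combine a polynomial with its reversal to produce growth at a single point. Here the perturbation must in addition be small in a weighted Wiener algebra. We achieve this by placing it where $|A|$ is small.

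5.1. *An autoregressive model.* Let $m<L$ be positive integers, $n:=3L$ and $0<\sigma<1$. Put
$$\beta_j:=\frac\sigma\pi\Big(\frac1{\max(j,m)}-\frac1L\Big)_+,\qquad S:=\sum_{j\ge1}\beta_j(z^j-z^{-j}).$$
Then
$$\|S\|_\infty\le\sigma,\qquad \|S\|_W\le C\log n,\qquad \|(1-z)S\|_W=4\beta_1\le2/m. \tag{5.1}$$
Only the first bound needs proof. We have $S=i\sigma(f_L-f_m)$, where
$$f_l(\lambda):=\sum_{j=1}^{l}\Big(1-\frac jl\Big)\frac{2\sin j\lambda}{\pi j}$$
is a Fejér mean of the odd function equal to $1-\lambda/\pi$ on $(0,\pi]$. Thus $|f_l|\le1$. Also $f_l\ge0$ on $[0,\pi]$, by the Fejér–Jackson inequality $\sum_{j\le k}j^{-1}\sin j\lambda\ge0$ on that interval. Hence $|f_L-f_m|\le1$.

The matrix $B:=(\beta_{1+i+j})_{0\le i,j<L}$ is a submatrix of the operator of multiplication by $S$, so $\|B\|\le\sigma$. With $\mathbf e:=(1,0,\dots,0)^{\mathsf T}$ and $\mathbf 1:=(1,\dots,1)^{\mathsf T}$, put
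$$\Gamma:=\sum_{k\ge0}\mathbf 1^{\mathsf T}B^k\mathbf e .$$
The next lemma is essentially Theorem 2.9 of [9] in a special case. We include a direct verification.

LEMMA 5.1. *Let $D$ be a real polynomial of degree at most $L$, with $D(0)=1$ and no zeros in the closed unit disk. Then $A^\circ:=D-z^n\bar DS$ is a real polynomial with $A^\circ(0)=1$ and no zeros in the closed unit disk. The prediction error polynomial $\Phi_n^\circ$ of the process with outer function $1/A^\circ$ satisfies*
$$|\Phi_n^\circ|\le\Gamma|A^\circ|\ \text{ on the circle},\qquad \Phi_n^\circ(1)=\Gamma D(1).$$

PROOF. The coefficients of $z^n\bar DS$ are supported in $(L,4L)$. The first assertion thus follows from (5.1) and Rouché's theorem.

Put $\theta:=A^\circ/\overline{A^\circ}$. A direct computation gives
$$\theta=-z^nS+D(1-|S|^2)/\overline{A^\circ}.$$
The last term has no coefficients beyond $n$, so $\hat\theta(n+j)=-\beta_j$ for $j\ge1$.

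Let $u:=\sum_{k\ge0}B^{2k}\mathbf e$ and $v:=Bu$, so that $u=\mathbf e+Bv$. Extend both vectors by zeros, and put
$$\Phi:=A^\circ\sum_{i\ge0}u_iz^{-i}+\overline{A^\circ}\sum_{i\ge0}v_iz^{n+1+i}.$$
For $i\ge0$, the coefficient of $\Phi/\overline{A^\circ}$ at $n+1+i$ is $v_i-(Bu)_i=0$. The coefficient of $\Phi/A^\circ$ at $-i$ is $u_i-(Bv)_i$, which is $1$ for $i=0$ and $0$ otherwise. Hence $\Phi\in1+\mathcal P_n$. It is clear from the definition that $\Phi/|A^\circ|^2$ has no coefficients in $I$. Thus $\Phi=\Phi_n^\circ$.

The entries of $u$ and $v$ are nonnegative with total sum $\Gamma$, and $A^\circ(1)=D(1)$ because $S(1)=0$. The lemma follows. □

LEMMA 5.2. *Let $0<p<1/2$ and $\sin(\pi p)<\sigma<1$. There are $c>0$ and $m_0$, depending only on $p$ and $\sigma$, such that $\Gamma\ge c(L/m)^p$ whenever $m\ge m_0$ and $L\ge6m$.*

PROOF. Choose $\sigma'\in(\sin(\pi p),\sigma)$. For $0<q<1$, we have $\int_0^\infty y^{-q}(1+y)^{-1}dy=\pi/\sin(\pi q)$. We apply this with $q=p$ and $q=1/2$, truncate the integrals and pass to Riemann sums. This gives $R>1$ and $m_0$ such that, for $i\ge m_0$,
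$$\frac{\sigma'}\pi\sum_{i/R\le j\le Ri}\frac{j^{-p}}{1+i+j}\ge i^{-p},\qquad \frac{\sigma'}\pi\sum_{i/R\le j\le Ri}\frac{j^{-1/2}}{1+i+j}\le i^{-1/2}. \tag{5.2}$$
Put $\varepsilon:=(1-\sigma'/\sigma)/(R+2)$. If $m\le i\le\varepsilon L$ and $j\le Ri$, then $j<L$ and $\beta_{1+i+j}\ge\sigma'/\{\pi(1+i+j)\}$.

Define a vector $\varphi$ by $\varphi_0:=0$ and
$$\varphi_i:=\big((m/i)^p-(m/i)^{1/2}\big)_+,\qquad 1\le i<L .$$
Then $\varphi_i=0$ for $i\le m$. By (5.2), $(B\varphi)_i\ge\varphi_i$ for $m\le i\le\varepsilon L$. For $i>\varepsilon L$ we have $\varphi_i\le\{m/(\varepsilon L)\}^p$. Hence $\varphi-B\varphi\le\{m/(\varepsilon L)\}^p\,\mathbf 1$ entrywise. Applying the nonnegative matrix $\sum_kB^k$, we find that
$$g:=\sum_{k\ge0}B^k\mathbf 1\ge(\varepsilon L/m)^p\varphi .$$
Since $B$ is symmetric, $\Gamma=g_0\ge\sum_{2m\le j<3m}\beta_{1+j}\,g_j$. In this range $\beta_{1+j}\ge\sigma/(6\pi m)$ and $\varphi_j\ge c$, which completes the proof. □

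5.2. *A process with a pole.* Fix $0<r<d<1/2$ and $\vartheta<\kappa-r$. As $p\uparrow1/2$ and $\mu\downarrow r/d$, the quantity $p(1-\mu)-d\mu$ tends to $\kappa-r$. We may therefore fix $p\in(0,1/2)$, $\mu\in(r/d,1)$ and $\sigma\in(\sin(\pi p),1)$ such that
$$p(1-\mu)-d\mu>\vartheta. \tag{5.3}$$
Put $\Omega(z):=(1-z)^d$, $c_*:=(1-\sigma)/4$ and $\|f\|_{(r)}:=\sum_\nu(1+|\nu|)^r|\hat f(\nu)|$.

Let $\mathcal C$ be the set of power series $A\in W$ with real coefficients such that $A(0)=1$ and $|A|\ge c_*|\Omega|$ on the closed unit disk. It is closed in $W$. For $A\in\mathcal C$, we have $A\in H^\infty$ and $1/A\in H^2$. Hence $1/A$ is the outer function of a PND process, and this process has $\Delta(\lambda)=O(|\lambda|^{-2d})$. By dominated convergence, its autocovariances depend continuously on $A\in\mathcal C$. For fixed $n$, so does $\Phi_n(1)$.

Let $\mathcal G$ be the set of real polynomials $U$ such that $U(0)=1$, $U(1)\ge1$ and $|U|>c_*$ on the closed unit disk. Then $\Omega U\in\mathcal C$ for $U\in\mathcal G$.

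PROPOSITION 5.3. *Let $U\in\mathcal G$ and $\delta>0$. There exist $\tilde U\in\mathcal G$ and $n>1/\delta$ such that $\|\Omega\tilde U-\Omega U\|_{(r)}<\delta$ and the process with $A=\Omega\tilde U$ satisfies $\Phi_n(1)>n^\vartheta$.*

PROOF. Constants in this proof may depend on $U$. Write $\Omega=1-\sum_{j\ge1}b_jz^j$. The $b_j$ are positive and decreasing, they are of exact order $j^{-1-d}$, and their sum is one. Put
$$T_l:=1-\sum_{j\le l}b_jz^j,\qquad \tau_l:=T_l(1)=\sum_{j>l}b_j .$$
Then $\tau_l$ is of exact order $l^{-d}$, and on the closed unit disk,
$$|T_l|\ge\tau_l\ge|T_l-\Omega|. \tag{5.4}$$

Let $L$ be large, $n:=3L$, $m:=\lceil n^\mu\rceil$ and $M:=\lceil n\log n\rceil$. Apply Lemma 5.1 with $D:=UT_m$, and define
$$F:=\Omega/T_M,\qquad U_*:=A^\circ/T_M,\qquad A:=A^\circ F=\Omega U_* .$$
The factor $F$ restores the zero at $z=1$. By (5.4), $|F|\le2$.

*Step 1: a lower bound for $U_*$.* On the circle,
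$$U_*=U\cdot\frac{T_m}{T_M}\cdot\Big(1-z^nS\,\frac{\bar D}D\Big).$$
Since $|T_M|\le|T_m|+\tau_m\le2|T_m|$, we have $|U_*|\ge2c_*|U|$. Thus $|U_*|>c_*$ on a fixed arc about $z=1$ on which $|U|>1/2$. Off this arc, $U_*\to U$ uniformly as $L\to\infty$, by (5.4) and the last bound in (5.1). Hence $|U_*|>c_*$ on the circle for large $L$. As $U_*$ has no zeros in the closed disk, the same bound holds there. Also $U_*(0)=1$ and $U_*(1)=U(1)\tau_m/\tau_M>1$.

*Step 2: the size of the perturbation.* The norm $\|f\|_*:=\sum_\nu(1+|\nu|/M)^r|\hat f(\nu)|$ is submultiplicative, and $\|f\|_{(r)}\le M^r\|f\|_*$. The Taylor coefficients of $1/T_M$ are nonnegative, so
$$\|1/T_M\|_*\le\frac1{\tau_M}+\frac1{M\tau_M^2}\sum_{j\le M}jb_j\le CM^d .$$
Since $r<d$, we also have $\|\Omega-T_M\|_*\le CM^{-d}$. Therefore $\|F\|_*\le C$.

From $T_m=\tau_m+\sum_{j\le m}b_j(1-z^j)$ and (5.1), we get
$$\|\overline{T_m}\,S\|_W\le\tau_m\|S\|_W+\|(1-z)S\|_W\sum_{j\le m}jb_j\le Cm^{-d}\log n .$$
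Now
$$A-\Omega U=F\,\{U(T_m-T_M)-z^n\bar DS\}.$$
Both $T_m-T_M$ and $z^n\bar DS$ are polynomials of degree at most $M$, and $\|T_m-T_M\|_W\le\tau_m$. Hence
$$\|A-\Omega U\|_{(r)}\le CM^rm^{-d}\log n .$$
This tends to zero as $L\to\infty$, because $d\mu>r$.

*Step 3: the value at $z=1$.* Let $\Phi_n$ and $w=|A|^{-2}$ belong to $A$, and put $Q:=\Phi_n-\Phi_n^\circ\in\mathcal P_n$. The weight belonging to $A^\circ$ is $|F|^2w$. The orthogonality relations for $\Phi_n$ and $\Phi_n^\circ$ therefore give
$$\|Q/A\|_2^2=-\int\Phi_n^\circ\,\bar Q\,(1-|F|^2)\,w .$$
By the Cauchy–Schwarz inequality and Lemma 5.1,
$$\|Q/A\|_2\le\Gamma\,\Big\|\frac{1-|F|^2}F\Big\|_2\le3\Gamma\,\Big\|\frac{T_M-\Omega}\Omega\Big\|_2\le C\Gamma M^{-1/2}.$$
The last step uses $|T_M-\Omega|\le\min\{\tau_M,\,2b_{M+1}/|1-z|\}$, which follows from (5.4) and summation by parts.

Let $\psi:=n^{-1}(1+z+\dots+z^{n-1})$. For $|\lambda|\le\pi$, we have $|\psi|\le\min\{1,\pi/(n|\lambda|)\}$ and $|A|\le4|D|\le C(|\lambda|^d+m^{-d})$. Thus $\|\psi A\|_\infty\le Cm^{-d}$. Since $\psi Q\in\mathcal P_{2n}$ and $\psi(1)=1$,
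$$|Q(1)|\le\sqrt{2n}\,\|\psi A\|_\infty\|Q/A\|_2\le C\Gamma m^{-d}(\log n)^{-1/2}.$$
On the other hand, $\Phi_n^\circ(1)=\Gamma U(1)\tau_m\ge c\Gamma m^{-d}$. By Lemma 5.2 and (5.3), we obtain, for large $L$,
$$\Phi_n(1)\ge c\,n^{p(1-\mu)-d\mu}>n^\vartheta .$$

Finally, fix $L$ so large that the conclusions of Steps 1 and 3 hold, that $n>1/\delta$ and that $\|A-\Omega U\|_{(r)}<\delta$. The function $U_*$ is holomorphic near the closed disk, so its Taylor polynomials converge to it in the submultiplicative norm $\|\cdot\|_{(r)}$. Moreover, $\|\Omega\|_{(r)}<\infty$. All the required inequalities hold strictly for $U_*$, so a Taylor polynomial of high degree serves as $\tilde U$. □

THEOREM 5.4. *Let $0<r<d\le1/2$ and $0<\varepsilon<\kappa$. There is a PND process with*
$$\sum_{k\ge1}k^r|\phi_k|<\infty,\qquad \sum_{k\ge1}\phi_k=1,\qquad \Delta(\lambda)=O(|\lambda|^{-2d}),$$
*such that, for infinitely many $n$,*
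$$1-\sum_{j=1}^n\phi_{n,j}>n^{\kappa-r-\varepsilon}\qquad\text{and}\qquad e_n>n^{\kappa-\varepsilon}t_n .$$

PROOF. Since $\kappa$ is continuous in $d$, we may assume that $d<1/2$. Take $\vartheta:=\kappa-r-\varepsilon$.

Starting from $U_0:=1$, we apply Proposition 5.3 repeatedly, with $\delta=\delta_i\le2^{-i}$ at the $i$th step, to obtain $U_i\in\mathcal G$ and $n_i>2^i$. After the $i$th step, continuity provides $\varrho_i>0$ such that $\Phi_{n_i}(1)>n_i^\vartheta$ for every $A\in\mathcal C$ with $\|A-\Omega U_i\|_W\le\varrho_i$. At every later step $k$, we require that $\delta_k\le2^{-k}\varrho_i$.

Then $\Omega U_i$ converges in $\|\cdot\|_{(r)}$ to some $A\in\mathcal C$ with $A(1)=0$, and $\Phi_{n_i}(1)>n_i^\vartheta$ for every $i$. This proves all but the last inequality. That inequality holds for $n=n_i$ with $i$ large, because $t_n=o(n^{-r})$ and
$$e_n\ge\sum_{j\le n}(\phi_j-\phi_{n,j})\ge\Phi_n(1)-t_n .\qquad □$$

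REMARK 3. The process in Theorem 5.4 satisfies (R), (H) and (D), so the exponents of $n$ in Theorems 3.2 and 3.3 are best possible. Since $A$ is continuous and $A(1)=0$, we have $\Delta(\lambda)\to\infty$ as $\lambda\to0$, and the process has long memory.

If $r<d/(1+2d)$ and $\varepsilon<\kappa-r$, then $\Phi_n(1)\to\infty$ along a subsequence. The AR($n$) model with the same autocovariances up to lag $n$ has spectral density $\sigma_n^2/(2\pi|\Phi_n|^2)$, where the prediction error variances $\sigma_n^2$ are bounded. Along that subsequence, this density tends to zero at $\lambda=0$, the frequency at which the true density has its pole.

## REFERENCES

[1] Aptekarev, A., Denisov, S. and Tulyakov, D. (2016). On a problem by Steklov. *J. Amer. Math. Soc.* **29** 1117–1165.

[2] Baxter, G. (1962). An asymptotic result for the finite predictor. *Math. Scand.* **10** 137–144.

[3] Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* **2** 489–502.

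[4] Bessonov, R. and Nicolau, A. (2026). From local to global asymptotic behaviour of orthogonal polynomials. arXiv:2606.04640.

[5] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). *Regular Variation*. Cambridge Univ. Press.

[6] Cheng, R. and Pourahmadi, M. (1993). Baxter's inequality and convergence of finite predictors of multivariate stochastic processes. *Probab. Theory Related Fields* **95** 115–124.

[7] Denisov, S. (2016). The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. arXiv:1611.00267.

[8] Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

[9] Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. *Ann. Statist.* **34** 973–993.

[10] Inoue, A., Kasahara, Y. and Pourahmadi, M. (2018). Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. *Bernoulli* **24** 1202–1232.

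[11] Inoue, A. and Yang, J. (2023). Local approximations of inverse block Toeplitz matrices and Baxter-type theorems for long-memory processes. arXiv:2304.00470.

[12] Newman, D. J. (1975). A simple proof of Wiener's $1/f$ theorem. *Proc. Amer. Math. Soc.* **48** 264–265.

[13] Rakhmanov, E. A. (1979). On Steklov's conjecture in the theory of orthogonal polynomials. *Mat. Sb.* **108(150)** 581–608.

[14] Yang, J. (2023). On the asymptotic behavior of a finite section of the optimal causal filter. arXiv:2302.02613.

[15] Zygmund, A. (2002). *Trigonometric Series*, 3rd ed. Cambridge Univ. Press.
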